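# Decentralized Federated Learning With Energy Harvesting: A Corrected Convergence Bound and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that live on harvested energy skip training rounds and lose packets. Zhang, Cao, and Letaief recently stated a convergence bound for decentralized federated learning (DFL) under both effects. That bound cannot be proved as stated, because it fails for two devices with convex losses. We give a short, self-contained proof of the same inequality, with smaller constants, after three corrections: the devices mix their models, the horizon is long enough, and one coefficient is not too small. Examples show that none of the three can be omitted. The proof uses one norm and three scalar inequalities. It also gives a bound for the original update, with an added disagreement term, and a bound for an update that tolerates arbitrary outages. Finally, we show that the accompanying optimality theorem for decentralized policy iteration is false, and we prove a stability bound of the same form.

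## I. Introduction

In DFL, devices train a common model by alternating local stochastic gradient descent (SGD) with exchanges among neighbors. The usual analysis combines a descent inequality for the average model with a bound on the disagreement between devices. Lian *et al.* [2] carried this out for nonconvex losses. Koloskova *et al.* [3] covered local steps and changing graphs, and Takezawa *et al.* [4] refined the dependence on the graph. Sun *et al.* [5] treated local steps with momentum, while Ye *et al.* [6] studied unreliable links. These analyses rely on communication contracting the disagreement, at least on average over a bounded window.

Energy harvesting (EH) complicates matters, since an empty battery can silence a device for a long time. Zhang, Cao, and Letaief [1] address this setting. Their main convergence result, [1, Theorem 1], bounds the mean squared gradient by vanishing terms plus a penalty for idle devices and lost packets. The penalty then motivates a power control problem, for which [1, Theorem 2] claims an asymptotically optimal algorithm.

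The convergence proof in [1] imports three estimates from [5]. These rest on a recursion over the local steps and on an expansion in powers of the mixing matrix. One of them, [5, Lemma 4], concerns devices that average their *models*. The devices of [1] average only their *increments*, and then nothing pulls the models together.

In this paper, we determine what must change for the bound to hold, and we prove the corrected statement directly. We do not prove either theorem of [1] as printed, since both are false.

### A. Contributions

- We prove the inequality of [1, Theorem 1] under three corrections, each shown to be needed. The proof (Appendix A, Steps 1–4) imports no lemma and uses neither a recursion over local steps nor matrix powers.
- We extend the argument to the original update and to an implementable update with arbitrary scheduling.
- We disprove [1, Theorem 2] and show that the algorithm instead forgets its initial policy geometrically.

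The split into descent and disagreement is standard [2], [3]. Closing a loop of inequalities between norms of whole trajectories is the small-gain idea, used in distributed optimization by Nedić *et al.* [7]. We apply it in a norm that averages over devices, slots, and randomness at once, so that one number controls both local drift and disagreement. Under their own assumptions, [3] and [4] obtain sharper noise terms than either [1] or this paper.

### B. Organization and Notations

Section II sets up the model. Sections III and IV treat the learning bound and the policy iteration. Section V gives the counterexamples, and Section VI concludes. The theorems are proved in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\mathrm{TV}$ is total variation distance.

## II. System Model

### A. Learning and Local Computation Model

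There are $m\ge2$ devices with losses $F_i$. The global loss $F=\frac1m\sum_iF_i$ has a minimizer $w^*$. Device $i$ holds the model $w_{i,t}$ in slot $t\in[T]$, and $\bar w_t=\frac1m\sum_i w_{i,t}$. The initialization is left unspecified in [1]. As in [5], we start all devices at one deterministic point, and we put $\Delta_F=F(\bar w_1)-F(w^*)$.

In each slot, local SGD produces
$$
w_{i,t}^{(k)}=w_{i,t}-\eta\sum_{l=0}^{k-1}g_{i,t}^{(l)},\qquad 0\le k\le K,
$$
where $g_{i,t}^{(l)}$ is an unbiased estimate of $\nabla F_i(w_{i,t}^{(l)})$ from a fresh mini-batch. For the analysis, we define these iterates for idle devices too. With the scheduling indicator $\beta_{i,t}\in\{0,1\}$, the increment is $\Delta w_{i,t}=\beta_{i,t}(w_{i,t}^{(K)}-w_{i,t})$.

### B. Communication Model

The mixing matrix $A=(a_{i,j})$ is symmetric and doubly stochastic. Its norm on vectors with zero sum is $\lambda<1$. The indicator $\zeta_{i,j,t}$ equals $0$ when the packet from $j$ to $i$ is lost, and $\zeta_{i,i,t}=1$. Put $\chi_{i,j,t}=\beta_{j,t}\zeta_{i,j,t}$. The update of [1] is
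$$
w_{i,t+1}=w_{i,t}+\sum_{j}a_{i,j}\chi_{i,j,t}\,\Delta w_{j,t}. \tag{R1}
$$
Restoring the model mixing that the proof in [1] relies on gives
$$
w_{i,t+1}=\sum_j a_{i,j}w_{j,t}+\sum_{j}a_{i,j}\chi_{i,j,t}\,\Delta w_{j,t}. \tag{R2}
$$
Both rules give the same formula for $\bar w_{t+1}-\bar w_t$.

Rule (R2) is an idealization, because only the increments can be lost. We therefore also consider
$$
w_{i,t+1}=\sum_j b_{i,j,t}\,(w_{j,t}+\Delta w_{j,t}), \tag{R3}
$$
where $b_{i,j,t}=a_{i,j}\chi_{i,j,t}\chi_{j,i,t}$ for $j\ne i$ and $b_{i,i,t}=1-\sum_{j\ne i}b_{i,j,t}$. Here a link is used only when both packets arrive. This requires one model broadcast per active device, plus reliable acknowledgments.

### C. Energy Harvesting Model

Batteries enter only through the schedule and the transmit powers, which may depend on the past in any way. Let $\mathcal F_t$ contain the past together with the channel states and decisions of slot $t$. Given $\mathcal F_t$, the packet from $j$ to $i$ is lost with probability $q_{i,j,t}$, and the losses are independent of that slot's mini-batches. Define the lost weight and its average by
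$$
\ell_t=\sum_{i,j}a_{i,j}(1-\chi_{i,j,t}),\qquad \mathcal E=\frac1T\sum_{t=1}^T\mathbb E[\ell_t].
$$
Then
$$
\mathbb E[\ell_t\mid\mathcal F_t]=\frac1{m-1}\sum_j\sum_{i\ne j}\Big(\big((m-1)a_{i,j}q_{i,j,t}-1\big)\beta_{j,t}+1\Big),
$$
which is the penalty appearing in [1, Theorem 1].

## III. Convergence Analysis

### A. Assumptions and the Stated Bound

We keep the assumptions of [1]. They hold for every device $i$, every point $w$, and a stochastic gradient $g$ of $F_i$ drawn at $w$.

**Assumption 1.** $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** $\mathbb E\|g-\nabla F_i(w)\|^2\le\sigma_l^2$ and $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g$.

**Assumption 3.** $\mathbb E\|g\|^2\le G^2$.

Throughout, we set
$$
\eta=\frac{\sqrt m}{64LK\sqrt T},\qquad C_1=\sigma_l^2+4K\sigma_g^2,
$$
$$
U^2=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar w_t)\|^2,\qquad D^2=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\mathbb E\|w_{i,t}-\bar w_t\|^2 .
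$$
In this notation, [1, Theorem 1] asserts that rule (R1) satisfies
$$
\begin{aligned}
U^2\le{}&\frac{256L\Delta_F}{\sqrt{mT}}+\frac{\sqrt m\,C_1}{2K\sqrt T}+\frac{mC_1}{256KT}+\frac{\sqrt m\,(C_1+4KG^2)}{128(1-\lambda)KT^{3/2}}\\
&+\frac{m(C_1+4KG^2)}{128^2(1-\lambda)KT^2}+4\big(L+K^{-1/2}\big)G^2\mathcal E .
\end{aligned}\tag{1}
$$

**Proposition 1.** Under Assumptions 1–3, inequality (1) can fail in each of the following situations:

1. under (R1), for one fixed instance and all large $T$;
2. under (R2), for arbitrarily large $T$ with $T(1-\lambda)^4$ equal to a fixed positive constant;
3. under any of the three rules, for all large $T$, whenever $4m(L+K^{-1/2})<1$.

*Proof.* See Section V-B. ∎

### B. The Corrected Bound

**Theorem 1.** Let Assumptions 1–3 hold.

(a) Under (R2), if $T\ge m/(1-\lambda)^4$, then
$$
U^2\le\frac{70L\Delta_F}{\sqrt{mT}}+\frac{\sqrt m\,C_1}{19K\sqrt T}+\frac{1.1\,G^2}{m}\,\mathcal E. \tag{2}
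$$
In particular, (1) holds if also $4m(L+K^{-1/2})\ge1.1$.

(b) Under (R1), if $T\ge m$, then (2) holds with $18L^2D^2$ added to its right-hand side.

*Proof.* See Appendix A. ∎

**Remark 1.** The three conditions in part (a) match the three parts of Proposition 1. Model mixing cannot be dropped, the exponent $4$ cannot be lowered, and the threshold $1.1$ cannot be taken below $1$. The last condition serves only to compare (2) with (1). When it holds, (2) improves (1) term by term and removes three terms. The first counterexample also shows that the added term in part (b) cannot be deleted.

### C. Arbitrary Outages

The next result covers the case in which the models themselves travel over lossy links.

**Theorem 2.** Under Assumptions 1–3 and rule (R3), for every $T$ and every schedule,
$$
U^2\le\frac{64L\Delta_F}{\sqrt{mT}}+\frac{5\sqrt m\,G^2}{128(1-\lambda)\sqrt T}+\Big(\frac1m+\frac4{1-\lambda}\Big)G^2\mathcal E. \tag{3}
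$$

*Proof.* See Appendix B. ∎

**Remark 2.** The schedule and the powers enter (3) only through $\mathcal E$. The proposal of [1] to minimize this quantity is therefore supported by a valid bound once (R3) is used. The factor $1/(1-\lambda)$ in the last term is needed, as Section V-B shows.

## IV. Decentralized Policy Iteration

### A. The Algorithm

We recall the parts of [1, Section IV] that we use. Device $i$ picks a power $p_i$ from a finite set $\mathcal P_i$, and $\mathcal P=\prod_i\mathcal P_i$. The state $s$ consists of channel gains and battery levels. With $\Omega=4(L+K^{-1/2})G^2$, device $j$ pays
$$
c_j=\frac\Omega T\sum_{i\ne j}a_{i,j}q_{i,j,t}\in[0,\Omega/T]
$$
in slot $t$, where $q_{i,j,t}=1$ if $p_j=0$. Let $J(\pi)$ be the expected total cost of a policy $\pi$, and let $\pi^*$ be optimal.

Algorithm 1 of [1] builds tables on the two-hop neighborhood $\hat{\mathcal N}_i$ of each device, by $Q^1_{i,T}=c_i$ and $Q^1_{i,t}=c_i+\min\mathbb E[Q^1_{i,t+1}]$. In round $r\in[R]$, the table $Q_{i,t}^{r+1}$ is the average of $Q^r_{j,t}$ over $j\in\hat{\mathcal N}_i$, and
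$$
\pi_{i,t}^{r+1}(p_i\mid s)\propto\exp\Big(-\gamma\,\mathbb E_{p_j\sim\pi^r_{j,t},\ j\in\hat{\mathcal N}_i\setminus\{i\}}\big[Q^{r+1}_{i,t}(s,p)\big]\Big). \tag{4}
$$
Arguments outside $\hat{\mathcal N}_i$ receive fixed default values. All tables take values in $[0,\Omega]$ and do not depend on the policies.

### B. Performance Analysis

Put
$$
\operatorname{dist}(\pi,\tilde\pi)=\sum_{t=1}^T\sum_{i=1}^m\sup_s\mathrm{TV}\big(\pi_{i,t}(\cdot\mid s),\tilde\pi_{i,t}(\cdot\mid s)\big).
$$
For $\delta=32\gamma m(L+1)G^2|\mathcal P|^2\in(0,1)$, [1, Theorem 2] asserts that
$$
J(\pi^{R+1})-J(\pi^*)\le m\Omega\,\delta^R\operatorname{dist}(\pi^1,\pi^*). \tag{5}
$$

**Proposition 2.** There is a two-device instance in which $J(\pi^{R+1})-J(\pi^*)=2/(1+e^{\gamma/2})$ for every $R\ge1$, every $\gamma>0$, and every initial policy. Hence (5) fails for large $R$.

*Proof.* See Section V-C. ∎

The bound becomes true if $\pi^*$ is replaced by a second run of the algorithm.

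**Theorem 3.** Let $\pi^r$ and $\tilde\pi^r$ be two runs of (4). Let $\delta_0=(m-1)\gamma\Omega/2$, which is at most $\delta/(16|\mathcal P|^2)$. Then
$$
|J(\pi^{R+1})-J(\tilde\pi^{R+1})|\le m\Omega\,\delta_0^R\operatorname{dist}(\pi^1,\tilde\pi^1).
$$

*Proof.* See Appendix C. ∎

**Remark 3.** The argument in [1] compares two runs and then substitutes $\pi^*$ for one of them, although $\pi^*$ need not be a fixed point of (4). The work it draws on [9] optimizes an entropy-regularized objective. Contraction of softmax responses for small $\gamma$ is well known [10], [11], and Theorem 3 is an application of it.

## V. Counterexamples

### A. Setups

Models are scalars and gradients are exact, so $\sigma_l=0$. Let $H$ be the Huber function, with $H(0)=0$ and $H'(w)=\max\{-1,\min\{w,1\}\}$. Unless stated otherwise, $m=2$, $K=L=1$, and $a_{1,2}=a<1/2$, so that $\lambda=1-2a$ and $\eta<1$.

Both devices harvest enough energy to be active in every slot. Two devices cause no interference in the channel model of [1], so a suitable constant channel gain produces any loss probability $q\in(0,1)$. Then $\mathcal E=2aq$.

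### B. The Learning Bound

*1) Mixing only the increments.* Take $F_1=H$ and $F_2=0$, so $G=1$. Start at $1$, with $a=1/4$ and $q=1/200$. Under (R1), $w_{1,t+1}=(1-3\eta/4)w_{1,t}$ stays in $[0,1]$. In each slot, $w_{2,t}$ decreases by at most one third of the decrease of $w_{1,t}$, so it stays in $[2/3,1]$. Thus $F'(\bar w_t)=\bar w_t/2\ge1/6$, and
$$
U^2\ge 1/36\quad\text{for every }T.
$$
The right-hand side of (1) tends to $8\mathcal E=1/50$. This proves part 1 of Proposition 1.

*2) A short horizon.* Take $F_1(w)=H(w)-w$ and $F_2(w)=w$, and start at $0$. Then $F=H/2$, $\Delta_F=0$, $G=2$, $\sigma_g=3/2$, and $C_1=9$. Let $1-\lambda=10^{-3}T^{-1/4}$, and first let $q=0$. The right-hand side of (1) is below $7/\sqrt T$ for large $T$.

Put $\varepsilon=\lambda\eta/(1-\lambda)$, which is below $1/2$ for large $T$, and $x_t=(w_{1,t},\,w_{2,t}+2\varepsilon)^{\mathsf T}$. As long as $|w_{1,t}|\le1$, rule (R2) reads
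$$
x_{t+1}=A\operatorname{diag}(1-\eta,1)\,x_t,\qquad x_1=(0,2\varepsilon)^{\mathsf T}.
$$
By induction, $x_t\in[0,2\varepsilon]^2$ for all $t$. The coordinate sum drops by $\eta x_{1,t}$ in slot $t$, and $x_{2,t+1}\le ax_{1,t}+(1-a)x_{2,t}$. Summing these relations gives
$$
\sum_{t\le T}x_{1,t}\le\frac{2\varepsilon}\eta,\qquad \sum_{t\le T}x_{2,t}\le\frac{2\varepsilon}a+\frac{2\varepsilon}\eta .
$$
Both sums are $o(\varepsilon T)$. Hence $\bar w_t=(x_{1,t}+x_{2,t})/2-\varepsilon$ has time average $-(1-o(1))\varepsilon$. Since $F'(\bar w_t)=\bar w_t/2$, Jensen's inequality gives
$$
U^2\ge(1-o(1))\frac{\varepsilon^2}4=(1-o(1))\frac{10^6}{8192\sqrt T}>\frac{100}{\sqrt T}
$$
for large $T$. For fixed $T$, both sides of (1) are polynomials in $q$, so the violation persists for small $q>0$. This proves part 2. The offset of order $\eta/(1-\lambda)$ is the familiar bias of decentralized gradient descent [3], [8].

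*3) A small coefficient.* For any $m$, $K$, and $L$, take $F_i(w)=H(Lw)/L$, start at $1/L$, and leave all batteries empty. No model moves, so $U=G=1$ and $\mathcal E=m$. The right-hand side of (1) tends to $4m(L+K^{-1/2})$. This proves part 3.

*4) The spectral gap in Theorem 2.* Run (R3) with the losses and initial point of the first example, with any $a<1/2$ and with $q=1$. Then $w_{2,t}=1$ and $w_{1,t}\in[0,1]$, so $U^2\ge1/16$, while $\mathcal E=1-\lambda$. The coefficient of $G^2\mathcal E$ in (3) must therefore be at least $1/(16(1-\lambda))$. By continuity at each fixed $T$, requiring $q<1$ does not change this.

### C. The Policy Iteration

Take $T=G=1$, $a=1/4$, and $\mathcal P_i=\{0,1\}$. Let both powers be affordable, and let $q=1/2$ at unit power. Then $\Omega=8$ and $c_j=2-p_j$, so $J(\pi^*)=2$.

Each two-hop neighborhood is the whole network. Hence $Q_{i,1}^r=2-(p_1+p_2)/2$ for $r\ge2$. By (4), each device stays silent with probability $1/(1+e^{\gamma/2})$, whatever the previous policies were. Each silent device adds $1$ to the cost, which proves Proposition 2.

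In the range $\gamma<1/2048$, where $\delta<1$, this gap exceeds $0.99$. The right-hand side of (5) is at most $32\delta^R$, which tends to $0$.

## VI. Conclusion

The convergence bound of [1] is false as stated. It holds, with smaller constants, under three corrections that cannot be omitted, and its proof then reduces to three scalar inequalities. The same argument supports the scheduling penalty of [1] for an implementable update. The policy iteration of [1] is stable under changes of its initial policy, but it is not asymptotically optimal.

## Appendix

### A. Proof of Theorem 1

For random vectors $x_{i,t}$ indexed by $i\in[m]$ and $t\in[T]$, we use the $L^2$ norm
$$
\|x\|_*=\Big(\frac1{mT}\sum_{i,t}\mathbb E\|x_{i,t}\|^2\Big)^{1/2}.
$$
A vector without a device index is repeated $m$ times. Thus $U=\|\nabla F(\bar w)\|_*$ and $D=\|w-\bar w\|_*$. Define
$$
y_{i,t}^{(k)}=\frac1K\sum_{l<k}g_{i,t}^{(l)},\qquad M=\max_{k\le K}\|y^{(k)}\|_*,\qquad \theta=\eta KL=\frac{\sqrt m}{64\sqrt T},\qquad \rho=LD+\theta M,
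$$
and write $y=y^{(K)}$. Assumption 3 and Jensen's inequality give $\|\nabla F_i\|\le G$ and $\mathbb E[\|y^{(k)}_{i,t}\|^2\mid\mathcal F_t]\le G^2$. In particular, $M\le G$ and all the norms above are finite.

Stacking the devices as rows, we can write (R1) and (R2) as
$$
W_{t+1}=B_tW_t-\eta K\,\Phi_tY_t, \tag{6}
$$
where $\Phi_t=(a_{i,j}\chi_{i,j,t})$, and $B_t=I$ or $B_t=A$, respectively. The matrix $\Phi_t$ is nonnegative with row and column sums at most $1$, so $\|\Phi_t\|\le1$ by Cauchy–Schwarz. Its column sums $\phi_{j,t}$ satisfy $\sum_j(1-\phi_{j,t})\le\ell_t$.

**Step 1: Local steps.** Write
$$
g_{i,t}^{(l)}=\nabla F_i(\bar w_t)+e_{i,t}^{(l)}+n_{i,t}^{(l)},\qquad e_{i,t}^{(l)}=\nabla F_i(w_{i,t}^{(l)})-\nabla F_i(\bar w_t). \tag{7}
$$
Since $w^{(l)}-\bar w=(w-\bar w)-\eta Ky^{(l)}$, smoothness gives $\|e^{(l)}\|_*\le\rho$. The noises $n^{(l)}_{i,t}$ are martingale differences in $l$, so $\|\frac1K\sum_{l<k}n^{(l)}\|_*\le\sigma_l/\sqrt K$. The first term of (7) has norm at most $U+\sigma_g$. By the triangle inequality,
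$$
M\le U+\sigma_g+\frac{\sigma_l}{\sqrt K}+\rho. \tag{8}
$$

**Step 2: Descent.** Let $h_t=\nabla F(\bar w_t)$. Averaging the rows of (6) gives $\bar w_{t+1}=\bar w_t-\eta Kv_t$, where
$$
v_t=\frac1m\sum_j\phi_{j,t}y_{j,t}=\frac1m\sum_jy_{j,t}-\frac1m\sum_j(1-\phi_{j,t})y_{j,t},\qquad\|v\|_*\le M.
$$
In (7), the first terms average over the devices to $h_t$, and the noises have mean zero given $\mathcal F_t$. Cauchy–Schwarz therefore gives
$$
\frac1{mT}\sum_{j,t}\mathbb E\langle h_t,y_{j,t}\rangle\ge U^2-U\rho. \tag{9}
$$
Given $\mathcal F_t$, the variables $\phi_{j,t}$ and $y_{j,t}$ are independent. Hence $\mathbb E[(1-\phi_{j,t})\langle h_t,y_{j,t}\rangle]\le G^2\,\mathbb E[1-\phi_{j,t}]$, and these terms average over $j$ and $t$ to at most $G^2\mathcal E/m$. By smoothness,
$$
F(\bar w_{t+1})\le F(\bar w_t)-\eta K\langle h_t,v_t\rangle+\tfrac12\eta K\theta\|v_t\|^2 .
$$
Taking expectations, summing over $t$, and dividing by $\eta KT$, we obtain
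$$
U^2\le\frac{64L\Delta_F}{\sqrt{mT}}+U\rho+\frac\theta2M^2+\frac{G^2\mathcal E}m. \tag{10}
$$

**Step 3: Disagreement.** Let $d_t^2=\frac1m\sum_i\|w_{i,t}-\bar w_t\|^2$ and $z_t^2=\frac1m\sum_i\|y_{i,t}\|^2$. Subtracting the row average is an orthogonal projection that commutes with $B_t$. If $\mu_t$ bounds the norm of $B_t$ on vectors with zero sum, then (6) gives
$$
d_{t+1}\le\mu_td_t+\eta Kz_t,\qquad d_1=0. \tag{11}
$$
Under (R2), take $\mu_t=\lambda$. Since $d_1=0$, the sequence $(d_{t+1})_{t\le T}$ has norm at least $D$. Taking norms in (11) gives $D\le\lambda D+\eta KM$, and so
$$
\rho\le\frac{2\theta M}{1-\lambda}. \tag{12}
$$

**Step 4: Combining (8), (10), and (12).** The hypothesis of part (a) says that $\theta\le(1-\lambda)^2/64$. By (12), $\rho^2\le\theta M^2/16$, and in particular $\rho\le M/32$. Consequently,
$$
U\rho\le\frac{U^2}{32}+8\rho^2\le\frac{U^2}{32}+\frac\theta2M^2 .
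$$
By (8) and Cauchy–Schwarz,
$$
M^2\le\Big(\frac{32}{31}\Big)^2\cdot\frac94\Big(U^2+4\sigma_g^2+\frac{\sigma_l^2}K\Big)\le3\Big(U^2+\frac{C_1}K\Big).
$$
Substituting both bounds into (10) and using $\theta\le1/64$, we get
$$
\frac{59}{64}\,U^2\le\frac{64L\Delta_F}{\sqrt{mT}}+\frac{3\theta C_1}K+\frac{G^2\mathcal E}m. \tag{13}
$$
This implies (2). Comparing (2) with the first, second, and last terms of (1) finishes part (a).

**Part (b).** Inequalities (8) and (10) also hold under (R1), and $T\ge m$ gives $\theta\le1/64$. From $\rho=LD+\theta M$,
$$
U\rho\le\frac{U^2}{32}+8\rho^2\le\frac{U^2}{32}+16L^2D^2+\frac\theta4M^2 .
$$
By (8) and Cauchy–Schwarz,
$$
M^2\le\Big(\frac{64}{63}\Big)^2\cdot\frac{13}4\Big(U^2+\frac{C_1}K+L^2D^2\Big)\le4\Big(U^2+\frac{C_1}K+L^2D^2\Big).
$$
Substitution into (10) gives (13) with $(16+\frac3{64})L^2D^2$ added on the right. Since $\frac{64}{59}(16+\frac3{64})<18$, part (b) follows. ∎

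### B. Proof of Theorem 2

Rule (R3) has the form (6) with $B_t=(b_{i,j,t})$ and $\Phi_t=(b_{i,j,t}\beta_{j,t})$. The matrix $B_t$ is symmetric and doubly stochastic, $\|\Phi_t\|\le1$, and $\phi_{j,t}=\beta_{j,t}$ satisfies $\sum_j(1-\phi_{j,t})\le\ell_t$. Step 2 and (11) therefore apply.

We refine (9) by splitting $e^{(l)}_{i,t}$ into two parts. The part $\nabla F_i(w^{(l)}_{i,t})-\nabla F_i(w_{i,t})$ has $\|\cdot\|_*$-norm at most $\theta M$. The device average of $\nabla F_i(w_{i,t})-\nabla F_i(\bar w_t)$ has Euclidean norm at most $\min\{Ld_t,2G\}$. Since $\|h_t\|\le G$ and $M\le G$, Step 2 now gives
$$
U^2\le\frac{64L\Delta_F}{\sqrt{mT}}+\frac32\theta G^2+\frac{G^2\mathcal E}m+\frac GT\sum_t\mathbb E\min\{Ld_t,2G\}. \tag{14}
$$

The matrix $B_t-A$ is the weighted Laplacian of the unused edges. Their total weight is at most $\ell_t$, so $\|B_t-A\|\le2\ell_t$. We may thus take $\mu_t=\min\{1,\lambda+2\ell_t\}\in[\lambda,1]$ in (11). Summing (11) over $t$ gives
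$$
\sum_t(1-\mu_t)d_t\le\eta K\sum_tz_t .
$$
A minimum is at most any convex combination, so
$$
\min\{Ld_t,2G\}\le\frac{(1-\mu_t)Ld_t+(\mu_t-\lambda)2G}{1-\lambda}\le\frac{(1-\mu_t)Ld_t+4G\ell_t}{1-\lambda}.
$$
As $\mathbb E[z_t]\le G$, the last term of (14) is at most $G^2(\theta+4\mathcal E)/(1-\lambda)$. This yields (3). ∎

### C. Proof of Theorem 3

We use a standard property of the softmax map (see, e.g., [11, Lemma 35]): adding a vector $z$ to the exponents moves the distribution by at most $\frac12\max_p|z(p)|$ in total variation. To see this, add $\tau z$ for $\tau\in[0,1]$. The derivative in $\tau$ of the probability of a set $S$ is $\operatorname{Cov}(\mathbf 1_S,z)$. Its absolute value is at most $\frac12\max_p|z(p)|$ by Cauchy–Schwarz.

Let $\epsilon^r_{i,t}=\sup_s\mathrm{TV}(\pi^r_{i,t}(\cdot\mid s),\tilde\pi^r_{i,t}(\cdot\mid s))$. The two runs share their tables, which take values in $[0,\Omega]$. Total variation is subadditive over products, so their exponents in (4) differ by at most $\gamma\Omega\sum_{j\ne i}\epsilon_{j,t}^r$. Hence
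$$
\epsilon^{r+1}_{i,t}\le\frac{\gamma\Omega}2\sum_{j\ne i}\epsilon^r_{j,t}.
$$
Summing over $i$ and $t$ and iterating gives $\operatorname{dist}(\pi^{R+1},\tilde\pi^{R+1})\le\delta_0^R\operatorname{dist}(\pi^1,\tilde\pi^1)$.

Now execute both output policies from the same initial state. While the executions agree, couple each device's two actions maximally and use the same state transitions. They ever differ with probability at most $\operatorname{dist}(\pi^{R+1},\tilde\pi^{R+1})$. The total cost lies in $[0,m\Omega]$, so the theorem follows. The proof is unchanged if (4) is normalized over the affordable powers only. ∎
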